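# A short proof of the Filippi–Agnetis theorem on high-multiplicity bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-multiplicity bin packing, objects of $C$ different integer weights, given with their multiplicities, must be put into as few bins of capacity $D$ as possible. Filippi and Agnetis proved that, for fixed $C\ge2$, a packing within $C-2$ bins of the optimum can be found in a number of arithmetic operations that is polynomial in $\log D$, with degree independent of $C$. They also proved that $O(\log D)$ operations suffice when $C=2$. We give a simpler proof of both statements, with the explicit bound $O(\log^3D)$ for each fixed $C$. The case $C=2$ follows from Euclid's algorithm. The general case follows from one search lemma, used twice. Beyond elementary linear programming, the only result quoted is LLL basis reduction.

## 1. Introduction

For a fixed integer $C\ge 2$, we consider the following problem.

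**BP$C$** There are $q_j$ objects of integer weight $p_j$, for $j=1,\dots,C$. Pack them into the least possible number $b^\star$ of bins of integer capacity $D$.

McCormick, Smallwood and Spieksma [18] solved the feasibility version of BP2 in $O(\log^2D)$ time. Filippi and Agnetis [5] then showed how to pack any instance of BP$C$ into $b^\star+C-2$ bins. Their time bound counts arithmetic operations and does not depend on the multiplicities. It is $O(\log D)$ for $C=2$, and in general it is a polynomial in $\log D$ whose degree does not depend on $C$.

Their proof transforms the instance into a "special" one and rounds a fractional packing. To find the fractional packing, it calls on four substantial results:

- Harvey's algorithm for planar integer hulls [10];
- the ellipsoid method, in a form that returns a basic dual solution in a number of steps independent of the objective [9];
- the preprocessing of Frank and Tardos [6];
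- Eisenbrand's algorithm for integer programming in fixed dimension [3].

Later work improved the guarantee by adding further ideas. Filippi [4] lowered the additive term, Jansen and Solis-Oba [12] reached $b^\star+1$, and Goemans and Rothvoss [8] reached $b^\star$ in polynomial time of degree depending on $C$. Koana and Kumabe [15] recently made the degree independent of $C$, using an integer decomposition property and an integer program with up to $(C+1)C^C$ variables; see also [11]. The time bounds of these exact algorithms are stated in terms of the whole input, multiplicities included.

This paper proves the theorem of [5], with both time bounds, without any of the four results above. The main observation is that both levels of the computation are instances of one task: searching a cube of integer points when each unsuccessful query rules out a half-space. At the outer level the points are the integer coefficient vectors of inequalities. At the inner level they are bin patterns. Lemma 3 performs this task in a time that does not depend on the coefficients of the half-spaces. The multiplicities enter the search only through these coefficients, so they need no separate treatment.

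Several ingredients are not new. The rounding in Lemma 1 is that of [5], freed from special instances. The recursion in Lemma 2 is the familiar Euclidean recursion for lattice points under a line; see [20] for related descriptions of their hull. Lemma 3 follows Lenstra's scheme [17] of reducing a lattice basis and branching on a thin direction. Oracle algorithms of this kind are known [2, 13, 19, 21]. They rely on ellipsoids or centres of gravity, whereas our proof uses a grid and linear programming duality. Collecting the patterns met in a dual search and then pruning them goes back to Karmarkar and Karp [14]; see also [9]. All four lemmas below are proved in full.

Section 2 fixes notation and treats the rounding. Section 3 deals with two weights and Section 4 with any fixed number of weights. Section 5 compares the proof with earlier ones.

## 2. Preliminaries

We assume $1\le p_j\le D$, $q_j\ge1$ and $D\ge2$, and we write $q_{\max}=\max_jq_j$. As in [5], time is the number of arithmetic operations, including comparisons and taking integer parts. Constants in $O(\cdot)$ may depend on $C$.

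The set of *feasible bin patterns* is
$$K=\{v\in\mathbb Z^C: v\ge0,\ p^Tv\le D\}.$$
For a set $X\subseteq K$ containing the unit vectors, consider the linear program of Gilmore and Gomory [7] and its dual:
$$z(X)=\min\Big\{\sum_{v\in X}\lambda_v:\ \sum_{v\in X}\lambda_vv=q,\ \lambda\ge0\Big\},\tag{1}$$
$$z(X)=\max\{\pi^Tq:\ \pi^Tv\le1\text{ for all }v\in X\}.\tag{2}$$
The unit vectors make (1) feasible and ensure that (2) has an optimal vertex.

*Remark 1.* Every packing is a solution of (1) with $X=K$. Hence $z(K)\le b^\star$.

**Lemma 1.** *Suppose we are given $v^1,\dots,v^C\in K$ and $\lambda\ge0$ with $\sum_i\lambda_iv^i=q$ and $\sum_i\lambda_i\le b^\star$. Then a packing with at most $b^\star+C-2$ bins and at most $2C$ distinct patterns can be built in constant time.*

*Proof.* Fill $\lfloor\lambda_i\rfloor$ bins with $v^i$, for each $i$. Put $\phi_i=\lambda_i-\lfloor\lambda_i\rfloor$ and $\Phi=\sum_i\phi_i$. At most $b^\star-\lceil\Phi\rceil$ bins have been used, and the remaining objects form the integer vector $w=\sum_i\phi_iv^i$.

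If $\Phi\le1$, then $p^Tw\le\Phi D$. So $w$ fits in $\lceil\Phi\rceil$ bins, and the packing is optimal.

If $\Phi>1$, at most $b^\star-2$ bins have been used. Since $w\le\sum_iv^i$, the remaining objects fit in $C$ bins, the $i$th of which holds a part of $v^i$. □

It remains to find such patterns and multipliers quickly.

## 3. Two different weights

### 3.1. A key lemma

For integers $0\le a\le D$, $1\le c\le D$ and $l\le h$, put $f(x)=\lfloor (D-ax)/c\rfloor$ and
$$G(a,c,l,h)=\{(x,f(x)):x=l,\dots,h\}.$$
A *peak* of this set is a point that is the unique maximizer of $y+\alpha x$ over it, for some real $\alpha$. The peaks are the vertices of the upper convex hull.

**Lemma 2.** *In $O(\log D)$ time one can list, from left to right, $O(\log D)$ points of $G(a,c,l,h)$ that include all its peaks.*

*Proof.* The shear $(x,y)\mapsto(x,y+\lfloor a/c\rfloor x)$ preserves peaks and replaces $a$ by $a\bmod c$. So assume $a<c$. Then $f$ drops by $0$ or $1$ at each step. Record the two end points. If $f(l)=f(h)$, there is no other peak and we stop.

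Otherwise $a>0$. Any other peak has $\alpha>0$, because for $\alpha\le0$ the left end point is a maximizer. It is therefore the rightmost point at its height, and this height exceeds $f(h)$. Thus it is one of the points
$$\big(\lfloor (D-cy)/a\rfloor,\ y\big),\qquad y=f(h)+1,\dots,f(l).$$
After the coordinates are exchanged, these points form $G(c,a,f(h)+1,f(l))$. The peak is the unique maximizer of $x+y/\alpha$, so it is a peak of the new set, on which we recurse.

The pair $(a,c)$ follows Euclid's algorithm, so there are $O(\log D)$ levels. Each takes constant time if we carry the $2\times2$ matrix that restores the original coordinates. In those coordinates the sets are nested, and each level records the leftmost and the rightmost point of its set. List the leftmost points by increasing depth and then the rightmost points by decreasing depth, omitting repetitions. □

### 3.2. An $O(\log D)$ algorithm for BP2

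**Algorithm 1**

*Step 1.* Put $h=\lfloor D/p_1\rfloor$ and apply Lemma 2 to $G(p_1,p_2,0,h)$.

*Step 2.* Push the listed points on a stack, in order. After each push, delete the second point from the top as long as it lies on or below the segment joining its two neighbours. Finally push $(h,0)$, unless it is already on top.

*Step 3.* Find consecutive points $v^1,v^2$ of the stack such that $q=\lambda_1v^1+\lambda_2v^2$ with $\lambda\ge0$. Return the packing of Lemma 1.

**Theorem 1.** *Algorithm 1 finds an optimal packing for every instance of BP2 in $O(\log D)$ time.*

*Proof.* The set in Step 1 consists of the top point of each column of $K$. Step 2 is the usual scan for an upper hull. It therefore leaves the nonzero vertices of the polygon $\operatorname{conv}K$, in order from one axis to the other. So $v^1$ and $v^2$ exist, and they span an edge that misses the origin.

Write the line of this edge as $\pi^Tx=1$. Then $\pi$ is feasible for (2) with $X=K$, and $\lambda_1+\lambda_2=\pi^Tq\le b^\star$ by Remark 1. By Lemma 1 the packing is optimal. Each point is pushed once and deleted at most once, so every step takes $O(\log D)$ time. □

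For example, take $p=(5,3)$, $q=(6,6)$ and $D=14$, as in [5]. The stack is $(0,4),(1,3),(2,1),(2,0)$, and $q=\frac65(1,3)+\frac{12}5(2,1)$. The four bins are $(1,3),(2,1),(2,1),(1,1)$.

## 4. The general case

We use basis reduction in the following form. A *unimodular* matrix is an integer matrix of determinant $\pm1$.

**Basis reduction** (Lenstra, Lenstra and Lovász [16, (1.8) and (1.26)]). *Fix $n$, and let $A$ be a nonsingular rational $n\times n$ matrix with $L$-bit entries. With $O(L)$ operations on $O(L)$-bit numbers, one can find a unimodular $U$ such that the product of the Euclidean lengths of the rows of $UA$ is at most $2^{n(n-1)/4}|\det A|$.*

A *box* is a set $\{x\in\mathbb R^n:l\le Ux\le h\}$, where $U$ is unimodular and $l,h$ are integer vectors. Its *sides* are the numbers $h_i-l_i$. The volume of a nonempty box is the product of its sides.

*Remark 2.* Let $\Pi=x^0+A[0,1]^n$ be a parallelepiped, and take $U$ as above. On $\Pi$, the coordinate $(Ux)_i$ ranges over an interval whose length is the $\ell_1$-norm of the $i$th row of $UA$. These $n$ intervals define a parallelepiped $\Pi'\supseteq\Pi$ with
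$$\operatorname{vol}\Pi'\le\gamma\operatorname{vol}\Pi,\qquad \gamma=n^{n/2}2^{n(n-1)/4}.$$
Rounding the intervals inwards gives a box, possibly empty, that lies in $\Pi'$ and contains all integer points of $\Pi$.

### 4.1. Searching a cube

Suppose that an oracle answers each query $x\in\mathbb Z^n$ with a rational affine function $s$ such that $s(x)\le0$. We say that this answer *excludes* every point $y$ with $s(y)\le0$.

**Lemma 3.** *Fix $n$. For every such oracle and every integer $N\ge2$, all integer points of $[-N,N]^n$ can be excluded with $O(\log N)$ queries, each of $O(\log N)$ bits, and $O(\log^2N)$ further operations.*

*Proof.* We use induction on $n$. For $n=0$ one query suffices. For $n\ge1$, fix an integer $k\ge2\gamma(n+1)^2$.

We maintain a box $B$ containing all points still to be excluded, starting with the cube. If some side of $B$ is less than $k$, its integer points lie on at most $k$ hyperplanes $(Ux)_i=\text{const}$. We finish by induction in each of them, using the other coordinates of $Ux$. If all sides are at least $k$, the following round at least halves the volume of $B$.

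*Query a grid.* Shift and scale the coordinates $Ux$ to coordinates $u$ in which $B=[0,1]^n$. For each $u\in\{0,\frac1k,\dots,1\}^n$, round $Ux$ to a nearest integer vector and query the resulting point. Since the sides are at least $k$, every point of $B$ is within $1/k$ of a query in the maximum norm of $u$.

A constant answer excludes everything, and then we stop. Otherwise, raise the constant term of each answer until it vanishes at its query point. Then scale the answer so that the largest absolute coefficient of a variable $u_j$ is $1$. Let $s_1,\dots,s_M$ be these functions together with all $u_j$ and $1-u_j$. The points still to be excluded lie in
$$R=\{u:s_t(u)\ge0\text{ for all }t\}\subseteq B.$$

*Find a thin slab.* Every $u\in\mathbb R^n$ satisfies $\min_ts_t(u)\le n/k$. Inside $B$ this follows from the nearest query, and outside $B$ some $u_j$ or $1-u_j$ is negative. So the linear program
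$$\max\{\tau:\ \tau\le s_t(u)\text{ for all }t\}$$
has value at most $n/k$. It has constant size and $n+1$ variables. A basic optimal solution of its dual, found by enumeration, gives a convex combination of at most $n+1$ of the $s_t$ that is identically equal to this value. The function $s$ of largest weight in the combination therefore satisfies
$$0\le s\le n(n+1)/k\quad\text{on }R.$$

*Form the new box.* Round the $n+1$ coefficients of $s$ down to multiples of $1/k$, obtaining $s'$. Then $s-(n+1)/k\le s'\le s$ on $B$, and some $u_j$ still has coefficient $\pm1$. Hence $R$ lies in the parallelepiped
$$\Pi=\Big\{u:\ 0\le u_i\le1\ \ (i\ne j),\quad -\frac{n+1}k\le s'(u)\le\frac{n(n+1)}k\Big\}.$$
Its volume is $\frac{(n+1)^2}{k}\operatorname{vol}B\le\frac1{2\gamma}\operatorname{vol}B$. Applying Remark 2 to $\Pi$, in the original coordinates, gives the next box.

*Count the operations.* A round starts only when $\operatorname{vol}B\ge1$, so there are $O(\log N)$ rounds. Each makes $(k+1)^n$ queries and takes constant time, apart from one basis reduction. It remains to bound the size of the boxes.

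The coefficients of $s'$ are multiples of $1/k$ in $[-n,n]$. So, in the coordinates $u$, the set $\Pi$ belongs to a finite family that depends only on $n$. Moreover, any point $x^0+A\xi$ of $\Pi'$ has $|\xi_i|\le n\gamma$. Indeed, together with the facet $\xi_i=0$ of $\Pi$, it spans a pyramid inside $\Pi'$ of volume $|\xi_i|\operatorname{vol}\Pi/n$. Each box thus lies in its predecessor enlarged about its centre by a constant factor.

It follows that the corners of all the boxes are integer points with $O(\log N)$ bits. At the start of a round, the edges of $B$ are nonzero integer multiples of the columns of $U^{-1}$, so $U$ also has $O(\log N)$ bits. Each basis reduction therefore takes $O(\log N)$ operations and returns $O(\log N)$-bit numbers. In particular, all queries have $O(\log N)$ bits, and the at most $k$ recursive calls can use cubes $[-N',N']^{n-1}$ with $\log N'=O(\log N)$. □

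A *test* for a set $X\subseteq K$ takes $(\pi,\pi_0)\in\mathbb Z^{C+1}$ and either returns some $v\in X$ with $\pi^Tv>\pi_0$ or reports that there is none. Our first use of Lemma 3 is a search among inequalities.

**Lemma 4.** *Let $X\subseteq K$ contain the unit vectors. One can compute $z(X)$, together with a set $W\subseteq X$ of $O(\log D)$ patterns that contains the unit vectors and satisfies $z(W)=z(X)$. This takes $O(\log D)$ tests on $O(\log D)$-bit inputs and $O(\log^2D)$ further operations.*

*Proof.* Start with the unit vectors in $W$, and apply Lemma 3 with $n=C+1$ and $N=C!\,D^C$. Answer a query $(\pi,\pi_0)$ with the following function of $(\sigma,\sigma_0)$, which in each case is nonpositive at the query.

*Case 1.* $\pi_0\le0$. Answer $\sigma_0$.

*Case 2.* $\pi_0>0$ and the test returns $v$. Add $v$ to $W$ and answer $\sigma_0+1-\sigma^Tv$.

*Case 3.* $\pi_0>0$ and the test returns nothing. Record $\beta=\pi^Tq/\pi_0$ and answer $\sigma^Tq-\beta\sigma_0$. By (2), $\beta\le z(X)$.

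When the search ends, consider an optimal vertex of (2) for the final set $W$. By Cramer's rule it equals $\sigma/\sigma_0$ for an integer point $(\sigma,\sigma_0)$ of the cube with $\sigma_0>0$. All answers from Cases 1 and 2 are positive at this point, so it was excluded in Case 3. For some recorded $\beta$ we thus have
$$z(W)=\sigma^Tq/\sigma_0\le\beta\le z(X)\le z(W).$$
Hence $z(W)=z(X)$, and this number is the largest recorded $\beta$. □

### 4.2. An asymptotically exact algorithm

**Algorithm 2**

*Step 1.* Apply Lemma 4 to $K$, obtaining $z(K)$ and $W$.

*Step 2.* Take in turn each $v\in W$ other than the unit vectors. Compute $z(W\setminus\{v\})$ by Lemma 4, and delete $v$ from $W$ if this value equals $z(K)$.

*Step 3.* Solve (1) for $W$ by trying all bases. Apply Lemma 1 to a basic optimal solution and return the packing.

**Theorem 2.** *For every $C\ge2$, Algorithm 2 returns a packing with at most $b^\star+C-2$ bins and at most $2C$ distinct patterns.*

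*Proof.* From Step 1 on, $z(W)=z(K)\le b^\star$. So Lemma 1 applies. □

### 4.3. Complexity

**Theorem 3.** *For every fixed $C\ge2$, Algorithm 2 can be run with $O(\log^3D)$ arithmetic operations, on numbers of $O(\log D+\log q_{\max})$ bits.*

*Proof.* Step 1 needs tests for $K$, and this is the second use of Lemma 3. A test asks for an integer point $x$ at which all the functions
$$x_1+1,\ \dots,\ x_C+1,\qquad D+1-p^Tx,\qquad \pi^Tx-\pi_0$$
are positive. Apply Lemma 3 with $n=C$ and $N=D$. Answer each query with one of these functions that is nonpositive there. If there is none, return the query. No answer excludes a solution, and all solutions lie in the cube, so the search finds one whenever one exists. A test thus takes $O(\log^2D)$ time, and Step 1 takes $O(\log^3D)$.

In Step 2, a test is a pass through a list of $O(\log D)$ patterns. Each of the $O(\log D)$ calls to Lemma 4 therefore takes $O(\log^2D)$ time.

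Consider a pattern, other than a unit vector, that survives Step 2. Removing it would have raised $z$ when it was examined, and this stays true as $W$ shrinks. So it has positive weight in every optimal solution of (1) for the final $W$. A basic solution has at most $C$ positive weights. Hence $|W|\le2C$, and Step 3 takes constant time.

Boxes, queries and patterns have $O(\log D)$ bits. Every other number is obtained from these and from the input by a bounded number of operations. □

## 5. Conclusions

Theorems 1–3 give the result of Filippi and Agnetis in full, including the independence of the operation count from the multiplicities. We close with three comments.

- Lemma 2 replaces Harvey's algorithm and the diophantine analysis of [5]. Lemma 3 replaces the ellipsoid method, the Frank–Tardos preprocessing and the integer programming algorithm. Special instances and the perturbation against degeneracy are no longer needed. One could write fewer lines by combining Lemma 1 with those quoted results, but the proof would then depend on all of them.
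- The proof does not reach the stronger guarantees of [4, 8, 11, 12, 15], and its constants grow quickly with $C$. No practical advantage is claimed.
- We have not tried to lower the exponent in Theorem 3. For the related problem of testing membership in $\operatorname{conv}K$ in fixed dimension, Althaus et al. [1] obtain an expected time that is quadratic in the input length. We do not know whether the bound of Theorem 1 can be matched for every fixed $C$ with the guarantee of Theorem 2.
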